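\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\ind}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{The cost of cyclicity in tight formulations for bounded length sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bounded up/down times; Cyclic scheduling; Extended formulations; Lower bounds}
\subjclass[2020]{90C11, 90C27, 90C57}

\begin{document}

\begin{abstract}
Binary sequences with weakly monotone lower and upper bounds on their run lengths have a tight formulation of linear size. We show that this fails for cyclic sequences: for infinitely many lengths $n$ there are time-dependent, weakly monotone bounds for which every linear extended formulation of the convex hull has at least $n^{1+1/80}$ inequalities. The parameter responsible is the largest number $w$ of admissible lengths of a run, where a state without upper bounds is not counted. For weakly monotone bounds, the worst-case size lies between $n^{1-o(1)}w^{1/80}$ and $n^{1+o(1)}w^{O(1)}$. In particular, weakly monotone minimum up- and down-times alone admit a cyclic formulation of almost linear size.
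\end{abstract}

\maketitle

\section{Introduction}
Bounds on the lengths of the on- and off-intervals of a machine occur in unit commitment, production sequencing and maintenance planning. For a horizon of $n$ periods with a beginning and an end, they are well understood. Malkin~\cite{Malkin} and Rajan and Takriti~\cite{RT} describe the convex hull for lower bounds. Queyranne and Wolsey~\cite{QW} allow time-dependent lower and upper bounds, and show that $O(n)$ inequalities suffice if the bounds are weakly monotone.

Kalinowski, Lid\'en and Waterer~\cite{KLW} study the cyclic version. They show that the natural relaxations are no longer integral, and they restore tightness with one copy of the non-cyclic model for each possible last switch. For weakly monotone bounds this takes $O(n^2)$ inequalities. The theory of circular ones matrices~\cite{BOR,Gijswijt} suggests a second disjunction, over the number of start-ups. It underlies the linear descriptions in~\cite{BNTT,EOSV}, and it also has quadratic size. This leaves the question whether such copies are necessary, or whether the horizon can be closed at negligible cost.

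We show that closing the horizon can cost a polynomial factor, whatever additional variables are used. We also determine what governs this cost in the worst case: it is the difference between upper and lower bounds, and not their magnitude. The precise statement is in Section~\ref{sec:problem}. In Section~\ref{sec:lower} we prove the lower bound, and deduce the same bound for the integer hull of a circular ones system. In Section~\ref{sec:upper} we prove the complementary upper bound. The exponents in the two bounds do not match, and Section~\ref{sec:open} lists what remains open.

\section{Problem description}\label{sec:problem}
We write $[a,b]=\{a,\dots,b\}$ for integers $a,b$, and $\ind{E}$ is $1$ if the statement $E$ holds and $0$ otherwise. The periods $[0,n-1]$ are read modulo $n$. We are given integers $1\le\alpha_t\le\beta_t\le n-1$ and $1\le\gamma_t\le\delta_t\le n-1$. A non-constant cyclic sequence $y\in\{0,1\}^n$ is feasible if every maximal run starting in a period $t$ has its length in $[\alpha_t,\beta_t]$ if it consists of ones, and in $[\gamma_t,\delta_t]$ if it consists of zeros. As in~\cite{KLW}, $Z$ is the set of pairs $(y,z)$ with $y$ feasible and $z_t=\ind{y_{t-1}=0,\ y_t=1}$.

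The bounds are \emph{weakly monotone} if $\varepsilon_{t+1}\ge\varepsilon_t-1$ for all $t$ and all $\varepsilon\in\{\alpha,\beta,\gamma,\delta\}$. The on-state has width $1$ if it has no upper bounds, that is, if $\beta_t=n-1$ for all $t$. Otherwise its width is $\max_t(\beta_t-\alpha_t+1)$. The same definition applies to the off-state, and the \emph{width} of the instance is the larger of the two values.

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Let $F(n,w)$ be the maximum of $\xc(\conv Z)$ over all weakly monotone instances with at most $n$ periods and width at most $w$.

\begin{theorem}\label{thm:main}
For infinitely many $n$ there are weakly monotone bounds on $n$ periods with $\xc(\conv Z)\ge n^{1+1/80}$. Moreover, for $n\ge3$ and $1\le w\le n$,
\[
\Omega\!\left(\frac{n\,w^{1/80}}{\log^2 n}\right)\le F(n,w)\le n\,w^{O(1)}\exp\!\left(O\bigl(\sqrt{\log n\log\log n}\bigr)\right).
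\]
Hence $F(n,w)=n^{1+o(1)}$ if and only if $w=n^{o(1)}$.
\end{theorem}

The \emph{rank} of a family of nonnegative functions on a finite set is the least number of nonnegative functions that generate a cone containing the family. By Yannakakis' theorem~\cite{Yannakakis}, for a finite set $X$ the number $\xc(\conv X)$ differs by at most one from the rank of the slack functions on $X$ of all valid inequalities. Rank is subadditive, and it does not increase when we form nonnegative combinations or integrals. It also does not increase under the following substitution: each point of a new domain determines a list, possibly empty, of points of the old domain, and every function is summed over this list.

\section{A lower bound}\label{sec:lower}
\begin{proposition}\label{prop:lower}
Let $q$ be a sufficiently large power of two and let $m\ge q^{35}$. There is a weakly monotone instance with $n=\Theta(m^2q^9\log q)$ periods, width at most $q^8$, and $\xc(\conv Z)=\Omega(nq/\log^2n)$.
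\end{proposition}

We think of solutions and inequalities as curves on a torus, with the slack measured by crossings. The instance contains many copies of a gadget. We show that a small factorization of the slacks must, in most copies, charge for a crossing that carries almost no slack. We then collect many such charges on a single solution and a single inequality. Comparing the number of rectangles through an entry with its value is an idea of Rothvoss~\cite{Rothvoss}, and the random disjoint sets in Section~\ref{subsec:count} are in the spirit of Razborov~\cite{Razborov}.

\subsection{The instance}
Put $S=3q^2$, $\Xi=q^6$, $P=4qm$ and $X=4q(q^3+1)S$. We use layers $0,\dots,L$, each with position set $\ints$. A layer is \emph{coarse} or \emph{fine}. Its $h$-th \emph{track} is $[hS,(h+1)S-1]$ in the first case and $[hS\Xi,(h+1)S\Xi-1]$ in the second. Let $W_t$ be the number of positions in $P$ tracks of layer $t$. There are four kinds of steps between consecutive layers.
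\begin{itemize}
\item A \emph{unit step} (coarse to coarse) leads from $u$ to $u$ or $u+1$.
\item A \emph{refinement} (coarse to fine) leads from $u$ to any position in $[\Xi u,\Xi u+\Xi-1]$.
\item A \emph{$b$-shift} (fine to fine) leads from $u$ to any position of $[u,u+b\Xi]$ in the same track.
\item A \emph{coarsening} (fine to coarse) leads from $u$ to $\lfloor u/\Xi\rfloor$.
\end{itemize}
A \emph{stage} consists of a refinement, the $b$-shifts for $b=1,2,4,\dots,q^2/2,q^2/2,\dots,4,2,1$, and a coarsening. We take $m$ stages. Each is followed by a \emph{connector} of $X$ unit steps, except that the last connector has $(m+1)X$ steps. A \emph{walk} is a sequence $u_0,\dots,u_L$ that obeys these rules and has $u_L=u_0+kW_0$ for an integer $k$, its \emph{winding number}. We have $\sum_tW_t=\Theta(m^2q^9\log q)$.

To obtain an on/off instance, divide the horizon into consecutive blocks
\[R_0,\ R_1',\ R_1,\ \dots,\ R_{L-1}',\ R_{L-1},\ R_L',\]
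where $R_t$ and $R_t'$ have $W_t$ periods, numbered from $0$, and $R_L=R_0$. Both states get the same bounds. After a switch in period $u$ of $R_t'$, the next switch is in period $u$ of $R_t$. After a switch in period $u$ of $R_t$, the next switch is $u'$ periods after the start of $R_{t+1}'$, where $u'$ is any position that the step allows. Here $0\le u'\le W_{t+1}$, and $u'=W_{t+1}$ means that $R_{t+1}'$ is skipped. The earliest and the latest time of the next switch are nondecreasing, so the bounds are weakly monotone. The width is at most $q^8$.

Sets of switching periods correspond to walks, up to translation by $P$ tracks, and $k$ is the number of skipped blocks. There are $2L-k$ switches, so the elements of $Z$ give exactly the walks with even $k$. For each such walk we fix one corresponding element of $Z$. The switch indicators $2z_t-y_t+y_{t-1}$ are linear in $(y,z)$. Hence $k$, the skip indicators, and all functions of a single residue $u_t\bmod W_t$ are affine functions on $Z$.

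\subsection{Routes through a stage}
Let $q^2=2^e$, and put $x^{(i)}=2^i\lfloor x/2^i\rfloor$. A \emph{shape} is a triple $c=(c_0,c_1,c_2)$ with $c_0,c_2\in[0,q^2-1]$ and $c_1\in[1,q]$. Its \emph{levels} in the $2e+1$ fine layers of a stage are
\[
c_1+c_0^{(i)}+2^i-1\quad(i=0,\dots,e),\qquad\text{then}\qquad c_1+q^2-1+c_2^{(i)}\quad(i=e-1,\dots,0).
\]
The levels lie in $[1,S-2]$, and in a $b$-shift they increase by $0$ or $b$. In the two coarse layers at the ends of the stage we repeat the first and the last level. A \emph{route} is a pair $(c,\xi)$ with $\xi\in[0,\Xi-1]$. There are $q^5$ shapes and $q^{11}$ routes. We also use two \emph{bypasses} $\top$ and $\bot$, with constant levels $S-1$ and $0$, and with $\xi=0$.

The \emph{word} of an ordered pair $(a,b)$ of routes or bypasses has one sign for each layer of the stage. In a coarse layer the sign is $+$ if and only if the level of $a$ is at least that of $b$. In a fine layer it is $+$ if and only if the pair (level, $\xi$) of $a$ is lexicographically larger than that of $b$. For routes $a,b$, the pairs $(a,\bot)$, $(\top,b)$ and $(\top,\bot)$ have only plus signs, while $(a,a)$ has the word $+-\dots-+$.

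A pair is \emph{rising} if its word never changes from $+$ to $-$, and \emph{falling} if it never changes from $-$ to $+$. A pair of shapes is rising, or falling, if this holds for all choices of the two values of $\xi$.

\begin{lemma}\label{lem:shapes}
A set of shapes without a rising pair has at most $q^3$ elements. If it has no falling pair either, then it has at most $7q^2$ elements.
\end{lemma}
\begin{proof}
Let $x>x'$. As $i$ grows, $x^{(i)}-x'^{(i)}$ is at least $\max\{2^i,x-x'-2^i+1\}>(x-x')/2$ until it becomes zero, and then it stays zero. Suppose that
\[\min\{|c_0-c_0'|,\,|c_2-c_2'|\}\ge2|c_1-c_1'|.\]
Then the word of two routes with shapes $c,c'$ consists of three constant pieces. The first is $+$ if and only if $c_0\ge c_0'$, and the last is $+$ if and only if $c_2\ge c_2'$. If $c_1\ne c_1'$, the middle piece has the sign of $c_1-c_1'$.

In particular, for $c_1=c_1'$ the pair is rising if $c_0<c_0'$ and $c_2\ge c_2'$. So without rising pairs a shape is determined by $(c_1,c_2)$, which proves the first claim. For $c_1=c_1'$ the pair is falling if $c_0=c_0'$ and $c_2<c_2'$. Under both assumptions, the shapes with a given $c_1$ therefore form a list that is strictly increasing in both $c_0$ and $c_2$.

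Delete the first $6q$ members of each list. Suppose that two remaining shapes $c,c'$ have $c_0=c_0'$ and $c_1>c_1'$. Among the predecessors $c''$ of $c'$ in its list, fewer than $2q$ have $c_0-c_0''<2q$, and fewer than $4q$ have $|c_2-c_2''|<2q$. For any other predecessor, the first two pieces of the word of $(c,c'')$ are $+$, so this pair is falling, a contradiction. Hence at most $q^2$ shapes remain.
\end{proof}

\subsection{Valid inequalities}
An \emph{itinerary of class} $\kappa\in[1,q^3]$ is a sequence $h=(h_1,\dots,h_m)$ of tracks with
\[h_{i+1}-h_i\in[4q\kappa,\,4q\kappa+4q-1]\qquad(i<m),\]
taken up to adding a multiple of $P$ to all entries.

A \emph{standard walk} has an itinerary $h$ and uses a route or $\top$ in each stage. At level $\ell$ in stage $i$, its position is $Sh_i+\ell$ in a coarse layer and $\Xi(Sh_i+\ell)+\xi$ in a fine layer. Its winding number is $2\kappa$. In a connector it increases by one in each step until it reaches its target, and then it stays there.

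A \emph{fence} with itinerary $h$ consists of \emph{strands} $l\in\ints$. In stage $i$, strand $l$ lies in track $h_i+4ql$ and uses a route or $\bot$, depending only on $i$ and $l\bmod m$. Its positions are defined as for a standard walk, with two changes. In fine layers we add $\xi+1$ instead of $\xi$. In the last connector, its target is the initial position of strand $l+2\kappa m+1$.

Across the last connector, the track of a standard walk increases by a number in
\begin{equation}\label{eq:closing}
[\,4q(m+1)(\kappa-1)+8q,\ 4q(m+1)\kappa\,],
\end{equation}
and for a strand the range is shifted by $4q$. So all targets can be reached.

The sign of a walk $(u_t)$ against a strand $(v_t)$ in layer $t$ is $+$ if $u_t\ge v_t$, and $-$ otherwise. If a standard walk shares a track with a strand in some stage, these signs form the word defined above. Otherwise they are constant in that stage. In a connector the difference $u_t-v_t$ is monotone for a standard walk, so the sign changes at most once there. Let $N^\uparrow$ and $N^\downarrow$ count the changes from $-$ to $+$ and from $+$ to $-$, over all strands.

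\begin{lemma}\label{lem:slack}
For every fence of class $\kappa$, the inequality $N^\downarrow+k-2\kappa-1\ge0$ is linear in the switch indicators and holds for all walks. For a standard walk its slack has the following properties.
\begin{enumerate}[(i)]
\item Suppose that the walk has class $\kappa$ and is less than $4q$ tracks away from strand $l$ in every stage. Then the slack is the number of changes from $-$ to $+$ in its signs against strand $l$, read through the stages $1,\dots,m$.
\item Suppose that the walk has class larger than $\kappa$, and that in each stage it forms a rising pair with every route or bypass used by the fence in that stage. Then the slack is less than $2q^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a step and a strand. A change from $+$ to $-$ is impossible in a coarsening, and in a unit step or shift in which the strand does not move. In all other cases a change from $-$ to $+$ is impossible. In those cases, the strands congruent to the given one modulo $m$ together contribute
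\[\lfloor(u_t-v_t)/W_t\rfloor-\lfloor(u_{t+1}-v_{t+1})/W_{t+1}\rfloor\]
to $N^\downarrow$. This is a function of $u_t\bmod W_t$, minus a function of $u_{t+1}\bmod W_{t+1}$, minus a skip indicator. So the inequality is linear.

From layer $0$ to layer $L$, the index of the highest strand with sign $+$ increases by
\[N^\uparrow-N^\downarrow=(k-2\kappa)m-1.\]
This gives validity for $k\le2\kappa$, and for $k>2\kappa$ validity is clear.

For $k=2\kappa$ the slack is $N^\uparrow$. In (i), only strand $l$ can be crossed before the last connector. The highest index with sign $+$ is at least $l-1$ at the start of that connector and at most $l-1$ at its end, so the connector contributes nothing to $N^\uparrow$. In (ii), the walk gains at least one track on every strand in every connector, using~\eqref{eq:closing} for the last one. Hence $N^\downarrow=0$, and the slack is $k-2\kappa-1<2q^3$.
\end{proof}

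\subsection{Counting rectangles}\label{subsec:count}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write the slack of a standard walk $A$ in the inequality of a fence $B$ as $\sum_{r=1}^Rf_r(A)g_r(B)$ with nonnegative $f_r,g_r$. Put $M=q^9/16$. A \emph{rectangle} of the term $r$ is a nonempty set
\[U\times V=\{A:2^j\le f_r(A)<2^{j+1}\}\times\{B:g_r(B)\ge2^{-j-1}/M\},\qquad j\in\ints.\]
A pair with $f_r(A)g_r(B)\ge1/M$ lies in a rectangle of $r$. Conversely,
\begin{equation}\label{eq:few}
\text{a pair with slack $s$ lies in at most $2Ms$ rectangles.}
\end{equation}
If $j<j'$ both give rectangles of $r$, then some slack is at least $2^{j'-j-1}/M$. All slacks are $n^{O(1)}$, so each term has at most $\Lambda=O(\log n)$ rectangles. Put $G=(m-2)mq$. Since $GM/\Lambda=\Omega(nq/\log^2n)$, it suffices to derive a contradiction from
\begin{equation}\label{eq:small}
R\le GM/(96\Lambda).
\end{equation}

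\emph{Step 1: random walks and fences.} A \emph{plan} $\Pi$ assigns to the stages independent random pairs $(a_i,b_i)$. For routes $a,b$, each pair $(a,\bot)$ and each pair $(\top,b)$ has probability $1/(6q^{11})$, and each rising pair $(a,b)$ has probability $1/(6q^{22})$. The remaining probability, at least $1/2$, goes to $(\top,\bot)$. Thus every pair in a plan is rising.

A \emph{context} $\omega=(h,I,J,H)$ of class $\kappa$ consists of an itinerary $h$ of that class, disjoint sets $I,J\subseteq[1,m]$, and a set $H\subseteq[1,m]\times\ints_m$. We choose it uniformly at random and independently of $\Pi$. For $l\in\ints_m$, the walk $A_l(\Pi,\omega)$ has itinerary $h+4ql$, and it uses $a_i$ for $i\in I$ and $\top$ elsewhere. The fence $B(\Pi,\omega)$ has itinerary $h$. Its strand $l$ uses $b_i$ if $i\in J$ and $(i,l)\in H$, and $\bot$ otherwise.

A \emph{site} is one of the $G$ triples $(i,l,s)\in[2,m-1]\times\ints_m\times[0,q-1]$. It is \emph{free} if $(a_i,b_i)=(\top,\bot)$, $i\notin I\cup J$, $(i,l)\notin H$, and both $h_i-h_{i-1}$ and $h_{i+1}-h_i$ are at least $4q\kappa+2q$. This has probability at least $1/48$.

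For a free site, a number $d\in[0,q-1]$ and a route $a$, we define an \emph{item}, which is a pair of a walk and a fence. Start from $A_l(\Pi,\omega)$ and $B(\Pi,\omega)$, and replace $h$ in both by the itinerary
\begin{equation}\label{eq:stair}
\tilde h_t=\begin{cases}h_t+q+d&t<i,\\ h_t+s&t=i,\\ h_t-1-d&t>i,\end{cases}
\end{equation}
which still has class $\kappa$. In stage $i$, give the route $a$ to the walk, to strand $l$, and to all strands $l'$ with $(i,l')\in H$. By Lemma~\ref{lem:slack}(i), every item has slack $1$. Each free site has $q^{12}$ items.

\emph{Step 2: different sites use different terms.} Fix $(\Pi,\omega)$, and take two items with parameters $(i,l,s,d)$ and $(i',l',s',d')$ at different sites. We may assume that $(d,i,s)\ge(d',i',s')$ lexicographically. Compare the walk of the first with strand $l$ of the fence of the second. Whenever they share a track, one of them uses a bypass, so the signs are $+$.

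If $d=d'$, the walk is never on a lower track. If $d>d'$, the signs are $+$ before stage $\min\{i,i'\}$, constant from there through stage $\max\{i,i'\}$, and $-$ afterwards. In both cases the slack is $0$. Hence no term is positive on both items.

Call a free site \emph{light} if at most $M/\Lambda$ terms are positive on some item of it. By~\eqref{eq:small}, at most $G/96$ free sites are not light. So the expected number of light sites is at least $G/96$. Every item of a light site lies in a rectangle, and at most $M$ rectangles contain items of that site.

\emph{Step 3: light sites produce rising pairs.} Consider the items of one site that lie in one rectangle $\rho$. By~\eqref{eq:few}, the walk of any of them has positive slack for the fence of any of them. Lemma~\ref{lem:slack}(i) gives two consequences.
\begin{itemize}
\item Such an item is determined by $d$ and its shape, since otherwise the walk with the larger $\xi$ would have only plus signs.
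\item If $(d,c)$ and $(d',c')$ both occur and $d>d'$, then $(c,c')$ is not falling.
\end{itemize}
Call $(\rho,c)$ \emph{exposed} if $\rho$ contains two items of one site with shapes $c,c'$ such that $(c,c')$ is rising. By Lemma~\ref{lem:shapes}, at most $q^3$ unexposed shapes occur among our items. For each of them, discard the item with the largest $d$. For each $d$, the remaining unexposed shapes contain neither a rising nor a falling pair, so there are at most $7q^2$ of them. Thus $\rho$ contains at most $8q^3$ items with unexposed shapes.

At a light site this accounts for at most $8q^3M=q^{12}/2$ items. An exposed pair accounts for at most $q$ items, so the site has at least $q^{11}/2$ exposed pairs. By Step~2, the set $E(\Pi,\omega)$ of all exposed pairs has expected size at least $\mu=Gq^{11}/192$.

\emph{Step 4: two classes share many rectangles.} Take one plan and independent contexts $\omega_1,\dots,\omega_{q^3}$, one for each class. By~\eqref{eq:small}, the number of pairs $(\rho,c)$ is at most $R\Lambda q^5\le\mu q^3/8$. The Bonferroni inequality gives
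\[\sum_{\kappa>\kappa'}\mathbb E\,|E(\Pi,\omega_\kappa)\cap E(\Pi,\omega_{\kappa'})|\ge\tfrac78\mu q^3.\]
Fix $\kappa>\kappa'$ whose summand is at least $\mu/q^3$. From now on an \emph{outcome} is a triple $o=(\Pi,\omega,\omega')$ with contexts of these two classes. Call $\rho$ \emph{shared} in $o$ if some pair $(\rho,c)$ is exposed for both contexts. There are $q^5$ shapes, so
\begin{equation}\label{eq:shared}
\mathbb E\,|\{\rho:\rho\text{ is shared}\}|\ge\mu/q^8=\Omega(m^2q^4).
\end{equation}

\emph{Step 5: an upper bound for the same quantity.} Let $\rho=U\times V$ be shared in $o$. We can choose in $\rho$ an item of $\omega$ with parameters $(i,l,s,d,a)$ and an item of $\omega'$ with parameters $(i',l',s',d',b)$ such that $(a,b)$ is rising. Define an outcome $\tilde o$ by the following changes.
\begin{itemize}
\item In the plan, replace $a_i=\top$ by $a$, and $b_{i'}=\bot$ by $b$.
\item In $\omega$, change the itinerary as in~\eqref{eq:stair}, and add $i$ to $I$.
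\item In $\omega'$, change the itinerary as in~\eqref{eq:stair}, add $i'$ to $J'$, and add $(i',l')$ to $H'$.
\end{itemize}
Then $\Pr(o)\le36q^{22}\Pr(\tilde o)$. Moreover, $A_l(\tilde\Pi,\tilde\omega)$ is the walk of the first item and $B(\tilde\Pi,\tilde\omega')$ is the fence of the second, so this pair lies in $\rho$. By Lemma~\ref{lem:slack}(ii) and~\eqref{eq:few}, only $O(q^{12})$ rectangles can arise for given $\tilde o$ and $l$.

It remains to bound the number of outcomes $o$ that lead to a given triple $(\tilde o,l,\rho)$. Such an outcome is determined by $i$, $(i',l')$ and one of $q^4$ choices of $(s,d,s',d')$. For contexts $(h,I,J,H)$ and $(h',I',J',H')$, define two sets.
\begin{itemize}
\item $T_\rho$ consists of all $t\notin J$ such that some fence in $V$ has itinerary $h$ and uses only $\bot$ outside the stages $J\cup\{t\}$.
\item $T'_\rho$ consists of all $(t,j)$ such that some walk in $U$ has itinerary $h'+4qj$ and uses only $\top$ outside the stages $I'\cup\{t\}$.
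\end{itemize}
For the contexts of $\tilde o$, the two items show that $i\in T_\rho$ and $(i',l')\in T'_\rho$. For these contexts we also have $T_\rho\subseteq I$ and $T'_\rho\subseteq H'$. Indeed, otherwise $A_l(\tilde\Pi,\tilde\omega)$ or $B(\tilde\Pi,\tilde\omega')$ would belong to a pair in $\rho$ with only plus signs against the relevant strand, and hence with slack $0$.

For an arbitrary outcome, let $\tau$ be the largest size of a set $T_\rho$ contained in $I$ or a set $T'_\rho$ contained in $H'$. The set $T_\rho$ depends only on $(h,J)$, and given these, $I$ is a uniformly random subset of the complement of $J$. The set $T'_\rho$ is independent of $H'$. Therefore $\Pr(\tau\ge j)\le2R\Lambda2^{-j}$, and $\mathbb E\,\tau^2=O(\log^2n)$. Summing over $\tilde o$, $l$ and $\rho$, we obtain
\[\mathbb E\,|\{\rho:\rho\text{ is shared}\}|\le36q^{22}\cdot m\cdot O(q^{12})\cdot q^4\cdot\mathbb E\,\tau^2=O(mq^{38}\log^2n).\]
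With~\eqref{eq:shared} this gives $m=O(q^{34}\log^2m)$, which is false for $m\ge q^{35}$ and large $q$.
\end{proof}

For $m=q^{35}$ we have $n=\Theta(q^{79}\log q)$, and this gives the first claim of Theorem~\ref{thm:main}. For the lower bound on $F(n,w)$, let $q$ be the largest power of two not exceeding $w^{1/80}$. If $q$ is large, take the largest $m$ for which the horizon is at most $n$. Then $m\ge q^{35}$ and the horizon is $\Omega(n)$. If $q$ is bounded, use the instance with $\alpha_t=\gamma_t=1$ and no upper bounds, whose convex hull has dimension at least $n$.

\begin{corollary}
For infinitely many $n$ there are $n\times n$ zero-one matrices $A$ and $A'$, with cyclically consecutive ones in every row, such that $\conv\{x\in\{0,1\}^n:Ax\le\mathbf 1,\ A'x\ge\mathbf 1\}$ has extension complexity at least $n^{1+1/80}$.
\end{corollary}
\begin{proof}
Take the cyclic intervals $[t,t+\alpha_t-1]$ of our instance as the rows of $A$, and the intervals $[t+1,t+\beta_t]$ as the rows of $A'$. By weak monotonicity, the solutions are the switch indicators of the walks. The inequalities of Lemma~\ref{lem:slack} hold for all of them, so the proof above applies.
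\end{proof}

\section{An extended formulation}\label{sec:upper}
\subsection{A periodic network}
Let $\sigma\le N$ be positive integers. For $j\in\ints$, let $g_j:\ints\to\ints$ be nondecreasing, with $g_{j+\sigma}=g_j$, $g_j(t+N)=g_j(t)+N$, $t\le g_j(t)\le t+N+1$ and $g_0(t)>t$. The network $\tilde D$ has a node $(j,t)$ for each \emph{layer} $j\in\ints$ and \emph{time} $t\in\ints$. Its arcs are the \emph{waits} $(j,t)\to(j,t+1)$ and the \emph{jumps} $(j,t)\to(j+1,g_j(t))$. Reducing $j$ modulo $\sigma$ and $t$ modulo $N$ gives a strongly connected network $D$.

The \emph{duration} of an arc is its increase in time. A \emph{tour} is a cycle of $D$ of duration $N$, which we identify with its incidence vector. Let $Q$ be the polytope of nonnegative circulations $x$ of total duration $N$, and let $k(x)$ be the total flow on jumps divided by $\sigma$. In this section $O(\cdot)$ hides fixed powers of $\sigma$, except in exponents, and $\Gamma$ denotes any factor $\sigma^{O(1)}\exp(O(\sqrt{\log N\log\log N}))$.

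\begin{proposition}\label{prop:upper}
The convex hull of the tours has extension complexity at most $\Gamma N$.
\end{proposition}

We start with a version of the integrality of slices for circular ones systems~\cite{BOR,Gijswijt}.

\begin{lemma}\label{lem:slice}
Every $x\in Q$ with $k(x)\in\ints$ is a convex combination of tours with the same value of $k$.
\end{lemma}
\begin{proof}
This is clear for $k=0$. Let $k\ge1$. We may assume that $px$ is integral for a positive integer $p$. Lift $px$ to $\tilde D$ and decompose it into paths $i\in\ints$ by the first-in-first-out rule in each layer. The time $t_{j,i}$ at which path $i$ leaves layer $j$ is nondecreasing in $i$. By periodicity, $t_{j,i+pk}=t_{j,i}+N$, and $t_{j+\sigma,i}=t_{j,i+e}$ for a fixed integer $e$. The duration of $px$ is $\sum_{i=1}^{pk}(t_{\sigma,i}-t_{0,i})=eN$, so $e=p$. Hence $t_{j+\sigma k,i}=t_{j,i}+N$, and the paths $1,\dots,p$ give tours with sum $px$.
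\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:upper}]
For a state without upper bounds, first set the upper bounds equal to the lower bounds. The on-state gets $w$ layers $e=0,\dots,w-1$, whose members are intervals $[l,r]$ of possible times for the next switch. Layer $0$ contains the intervals $[t+\alpha_t,t+\beta_t]$ for $t\in\ints$. For $e<w-1$, an interval with $r-l=w-1-e$ has the successors $[l,r-1]$ and $[l+1,r]$ in the next layer, and a shorter interval is its own successor. The last layer contains all singletons $\{t\}$. Their successors $[t+\gamma_t,t+\delta_t]$ start the same construction for the off-state. By weak monotonicity and induction, each layer is totally ordered by comparing both endpoints, and successors respect this order.

Put $\sigma=2w$ and $N=2wn$. Represent $[l,r]$ in layer $e$ by the nodes at times $2\xi$ and $2\xi+1$, where $\xi=wl+(r-l)+e$. These nodes jump to the first node of the first and of the last successor, respectively. No jump decreases the time, and jumps between states increase it. At other times let $g_j$ take its next defined value, and cap all values at $t+N+1$, which does not affect tours. After renumbering the layers, this is a network as above.

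Pass to the face on which only the jumps of interval nodes and the waits $2\xi\to2\xi+1$ are used, but allow all waits in the last layer of a state without upper bounds. The remaining tours with $k\ge1$ represent exactly the elements of $Z$. Here $z_t$ is the flow on the jumps from $\{t\}$ into the on-state, and $y_t$ is the flow on the arcs that end in an on-layer and lead from a time below $2w(t+1)$ to a time at least $2w(t+1)$. By Lemma~\ref{lem:slice}, adding the inequality $k\ge1$ creates no new vertices.
\end{proof}

\subsection{Valid inequalities}
The \emph{parent} of $(j+1,t)$ is $(j,s_j(t))$, where $s_j(t)=\max\{t':g_j(t')\le t\}$. A \emph{profile} consists of a real number $0<f<1$ and a real function $\lambda$ on the nodes of $\tilde D$ such that, for some $\rho\in\ints-f$,
\begin{gather}
\lambda(j+1,t-1)\le\lambda(j+1,t)\le\lambda(j,s_j(t)),\label{eq:mono}\\
\lambda(j+\sigma,t)=\lambda(j,t)-1,\qquad\lambda(j,t+N)=\lambda(j,t)+\rho.\label{eq:per}
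\end{gather}
Put $\phi(x)=x^+/f+(-x)^+/(1-f)$. The \emph{length} of a real sequence $\xi_0,\dots,\xi_p$ is $\sum_i\phi(\xi_{i-1}-\xi_i)$, and its \emph{excess} is its length minus $\phi(\xi_0-\xi_p)$. For a path in $\tilde D$ we use the sequence of its $\lambda$-values, and for a tour we use one period of a lift.

The next lemma expresses valid inequalities through split cuts, as in~\cite{BNTT,EOSV}. The additional information that we need is~\eqref{eq:mono}.

\begin{lemma}\label{lem:profile}
On tours, the slack of every valid inequality is a nonnegative combination of the coordinates $x_a$ and the function ``length minus $1$'' for some profile.
\end{lemma}
\begin{proof}
Use the duration equation to write the inequality as $cx\ge0$. If it holds on $Q$, the coordinates suffice. Otherwise, by Lemma~\ref{lem:slice} and convexity, there is an integer $k_0$ such that all violating points have $k_0<k<k_0+1$. By linear programming duality there are least numbers $\mu_0,\mu_1>0$ for which
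\[c^0x=cx+\mu_0(k-k_0)\qquad\text{and}\qquad c^1x=cx+\mu_1(k_0+1-k)\]
are nonnegative on $Q$, where constants are again expressed through the duration. By minimality, both cost vectors have a cycle of cost zero. Scale so that $\mu_0=f$ and $\mu_1=1-f$. Then $cx$ is a positive multiple of $c^0x/f+c^1x/(1-f)-1$. With $\rho=k_0+1-f$ and $\lambda^*(j,t)=\rho t/N-j/\sigma$, we have $c^0_{uv}-c^1_{uv}=\lambda^*(u)-\lambda^*(v)$.

At times $t<0$ put $d^0=0$ and $d^1=\rho t/N$. At all other nodes put $d^e(v)=\min_{u\to v}(d^e(u)+c^e_{uv})$. At negative times the function $\ell=\lambda^*+d^0-d^1$ equals $-j/\sigma$ and satisfies~\eqref{eq:mono}. At any other node $v=(j+1,t)$, the value $\ell(v)$ lies between the values at the two minimizing predecessors. The predecessors are $(j+1,t-1)$ and the nodes $(j,t')$ with $s_j(t-1)<t'\le s_j(t)$. By induction, their values lie between $\ell(j+1,t-1)$ and $\ell(j,s_j(t))$. So $\ell$ satisfies~\eqref{eq:mono} everywhere.

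The functions $d^e$ are $\sigma$-periodic in $j$. They are bounded on $t\ge0$, because the minimum cycle cost is zero and $D$ is strongly connected. A subsequence of the averages $\frac1p\sum_{i=1}^pd^e(j,t+iN)$ therefore converges to doubly periodic functions $\pi^e$, and $\lambda=\lambda^*+\pi^0-\pi^1$ is a profile. The reduced costs $\bar c^e_{uv}=c^e_{uv}+\pi^e(u)-\pi^e(v)$ are nonnegative, and $\bar c^0_{uv}-\bar c^1_{uv}=\lambda(u)-\lambda(v)$. Hence $\bar c^0_{uv}/f+\bar c^1_{uv}/(1-f)\ge\phi(\lambda(u)-\lambda(v))$ on every arc, and the claim follows.
\end{proof}

\subsection{Triangle inequalities on three chains}
We shall shorten a tour by repeated use of the triangle inequality. Three nodes with $W$ choices each would naturally need $W^3$ generators. Monotonicity lets distant triples share a generator. (Shared generators also give the savings for Cartesian products found by Shitov and by Liu, see~\cite{Liu}.)

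Fix $0<\eta\le1$ with $1/\eta$ at most a constant times $\log N$, and let $W\le N^{O(1)}$. For monotone functions $\lambda_0,\lambda_1,\lambda_2$ on $[1,W]$, consider the functions $x_1=\lambda_0(u_0)-\lambda_1(u_1)$ and $x_2=\lambda_1(u_1)-\lambda_2(u_2)$ on $[1,W]^3$.

\begin{lemma}\label{lem:three}
As the $\lambda_i$ range over all monotone integer-valued functions, the functions
\[C=\ind{x_1\ge1}+\ind{x_2\ge1}-\ind{x_1+x_2\ge1}+\eta\ind{x_1\ge2}+\eta\ind{x_2\ge2}\]
have rank at most $\Gamma W^2$.
\end{lemma}
\begin{proof}
At the cost of a factor $8$, let the $\lambda_i$ be nondecreasing. Let $R(W)$ be the rank, and let $R_0(W)$ be the rank for $\{0,1\}$-valued $\lambda_i$. In that case $C=\lambda_0(1-\lambda_1)\lambda_2+(1-\lambda_0)\lambda_1(1-\lambda_2)$.

Call a function \emph{simple} if it is a sum of nonnegative functions of two coordinates. Simple functions have rank at most $3W^2$, and $4-C$ is simple. A nonnegative sum of two functions of two coordinates is simple: for each value of the common coordinate, move the minimum of one summand to the other.

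Divide $[1,BW]^3$ into blocks of side $W$, indexed by $[1,B]^3$. A block is \emph{critical} if on it each of $x_1,x_2$ takes positive and negative values, and $\ind{x_1+x_2\ge1}$ is not constant.

Consider a noncritical block. If $x_1\le0$ throughout, or $x_2\le0$ throughout, or $\ind{x_1+x_2\ge1}$ is constant, then $C$ is simple on it. If $x_1\ge0$ throughout, choose an integer $c$ with $\lambda_0\ge c\ge\lambda_1$. The functions $e_0=\ind{\lambda_0=c}$, $e_1=\ind{\lambda_1=c}$ and $e_2=\ind{\lambda_2\ge c}$ are monotone on the block. The first three terms of $C$ sum to $\ind{\lambda_1>\lambda_2}+\ind{\lambda_2\ge\lambda_0}-e_0e_1$. This is a simple function plus
\[e_1(1-e_2)+e_0e_2-e_0e_1=e_0(1-e_1)e_2+(1-e_0)e_1(1-e_2),\]
which is a $\{0,1\}$-valued instance up to reversing coordinates. If the $\lambda_i$ are themselves $\{0,1\}$-valued, then $\lambda_0$ or $\lambda_1$ is constant and $C$ is simple. The case $x_2\ge0$ is symmetric.

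By monotonicity, the indices of two critical blocks cannot increase in one coordinate and decrease in another. So each plane of indices with constant sum contains at most one critical block. Put $p=\lceil4/\eta\rceil$, and consider the lattice lines of indices with directions $(1,-1-i,i)$ for $i\in[1,p]$. They lie in these planes, and at most $4p^2B^2$ of them meet $[1,B]^3$.

Take a critical block, and let $c-1$ be the minimum of $\lambda_1$ on it. On a block further along one of its $p$ lines we have $\lambda_0,\lambda_2\ge c>\lambda_1$. There
\[C-\eta=\ind{\lambda_0\le\lambda_2}+\eta\ind{x_1\ge2}-\eta\]
is nonnegative, and hence simple. The opposite direction is symmetric.

For each critical block and each of its lines, subtract a translated copy of $C^*/p$ on every block of the line, where $C^*$ is the restriction of $C$ to the critical block. Nothing remains on critical blocks. Any other block is affected at most once, and if it is, the remainder $(C-\eta)+(\eta-4/p)+(4-C^*)/p$ is simple. All copies on one line share their generators. Therefore
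\begin{align*}
R_0(BW)&\le4p^2B^2R_0(W)+3B^3W^2,\\
R(BW)&\le4p^2B^2R(W)+B^3\bigl(3W^2+8R_0(W)\bigr).
\end{align*}
This gives $R(B^d)=O\bigl(d^2B^2(4p^2)^dB^{2d}\bigr)$. Take $B=\lceil\exp\sqrt{\log N\log\log N}\rceil$ and $d=\lceil\log_BW\rceil$.
\end{proof}

For $1\le\theta\le2$, put $\phi_\theta(x)=\min\{\theta,\ \min_{i\in\ints}\phi(x-30i)\}$. This function is subadditive and $30$-periodic, it is at most $\phi$, and $\phi_1=1$ on $f+\ints$.

\begin{lemma}\label{lem:real}
As $f$ and the monotone real functions $\lambda_i$ vary, the following families have rank at most $\Gamma W^2$:
\begin{enumerate}[(i)]
\item $\phi(x_1)+\phi(x_2)-\phi(x_1+x_2)$;
\item $\phi_{\theta_1}(x_1)+\phi_{\theta_2}(x_2)-\phi_\theta(x_1+x_2)$, where $\theta_1,\theta_2\ge(1+\eta)\theta$ and each $\lambda_i$ varies by at most $6$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function in (i) is a positive multiple of $x_1^++x_2^+-(x_1+x_2)^+$. This is the integral over $s$ of the function $C$ for $\ind{\lambda_i>s}$.

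In (ii), if one of the first two terms is constant, the function is simple. Otherwise, since $\phi(x)\ge|x|$, we can shift the $\lambda_i$ by multiples of $30$ so that $|x_1|,|x_2|\le14$. With $\psi_T(x)=\min\{x^+,T\}$, we have for $|x|\le28$
\[\phi_\theta(x)=\psi_{\theta f}(x)/f+\psi_{\theta(1-f)}(-x)/(1-f).\]
Apply Lemma~\ref{lem:three} to $\lfloor\lambda_i/T+s\rfloor$, integrate over $0\le s<1$, and multiply by $T$. This gives $\chi(x_1)+\chi(x_2)-\psi_T(x_1+x_2)$, where $\chi=(1-\eta)\psi_T+\eta\psi_{2T}\le\psi_{(1+\eta)T}$. Use this once for $\lambda_i$ with $T=\theta f$, and once for $-\lambda_i$ with $T=\theta(1-f)$. What remains of (ii) is simple.
\end{proof}

A \emph{chain} is a set of nodes that lies in one layer or on one path of parents. By~\eqref{eq:mono}, every profile is monotone along a chain. The next lemma uses nested dissection~\cite{LRT}.

\begin{lemma}\label{lem:planar}
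Let $R$ be a set of $N^{O(1)}$ nodes of $\tilde D$, and let $B\subseteq R$ be a union of $O(1)$ chains. On the paths in $R$ with both ends in $B$, the excess functions of all profiles have rank at most $\Gamma(|R|+|B|^2)$.
\end{lemma}
\begin{proof}
Let $r=|R|$, and give the nodes of $R$ nonnegative weights. On each side of a weighted median layer, within distance $\sqrt r$, choose a layer with at most $\sqrt r$ nodes of $R$. The network remains planar when the parent edges are added. Between the two layers, add all ancestors with weight zero, and add a root, so that the parent edges form a spanning tree. By the proof of~\cite[Lemma~2]{LT}, a weighted planar graph with a rooted spanning tree has two root paths whose removal leaves two nonadjacent parts, each with at most $2/3$ of the weight. Thus four chains with $O(\sqrt r)$ nodes separate $R$ into four such parts.

Apply this to the indicator weights of $R$ and of $B$. We obtain a union $S\subseteq R$ of eight chains and $16$ parts $R_i$, with $|R_i|\le2r/3$ and $|B\cap R_i|\le2|B|/3$. Recurse on $R_i\cup S$ with end set $B_i=(B\cap R_i)\cup S$, until the size is below a constant. Cut a path at its nodes in $S$. Its excess is the sum of the excesses of the pieces and of some triples in $B\cup S$.

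There are $O(\log N)$ levels, so $B\cup S$ is always a union of $O(\log N)$ chains. By Lemma~\ref{lem:real}(i), the triples of one subproblem have rank at most $\Gamma|B\cup S|^2$. The children of a problem of size $r$ have total size $r(1+O(r^{-1/2}))$, and sizes decrease geometrically. So each level has total size $O(|R|)$. Finally,
\[\sum_i|B_i|^2\le\bigl(\tfrac23|B|+|S|\bigr)\bigl(|B|+16|S|\bigr)\le|B|^2+O(r).\]
Summing over the levels proves the lemma.
\end{proof}

\subsection{Shortening a tour}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:profile}, we have to bound the rank of the functions ``length minus $1$''.

\emph{Step 1: coordinates.} Follow the parents from a node with very large time. This gives the \emph{rail}, with nodes $(i,a_i)$. Column $i$ is the chain $\{(i,t):a_{i-\sigma}<t\le a_i\}$, and \emph{zone} $\zeta$ consists of the columns $\sigma\zeta,\dots,\sigma\zeta+\sigma-1$. Every node that we need is uniquely of the form $(i-\sigma h,t)$ with $(i,t)$ in column $i$. We call $(i,t)$ its \emph{representative} and $h$ its \emph{height}, and we assign it the zone of $(i,t)$.

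Since $t\le a_i$ is equivalent to $g_i(t)\le a_{i+1}$, a jump advances the column by one and keeps the height. A wait changes neither, unless the representative of its tail is on the rail. In that case it increases both zone and height by one. Put $b_\zeta=a_{\sigma\zeta}$ and $G(\zeta)=\lambda(\sigma\zeta,b_\zeta)$. From~\eqref{eq:mono} and~\eqref{eq:per}, for a node $v$ of zone $\zeta$ and height $h$,
\begin{equation}\label{eq:G}
G(\zeta)-1\le G(\zeta+1)\le G(\zeta),\qquad G(\zeta)+h-1\le\lambda(v)\le G(\zeta)+h.
\end{equation}

Translate the rail so that $b_1<0\le b_2$, and let $L-1$ be the least $\zeta$ with $b_\zeta\ge N$. The zones in $[0,L-1]$ have $O(N)$ representatives in total. Lift a tour, and follow it from its last node $v$ with time at most $0$ to $v'=v+(\sigma k,N)$. Times in zone $\zeta$ exceed $b_{\zeta-1}$ and are at most $b_{\zeta+1}$. Hence the zone of $v$ is in $[0,2]$, and that of $v'$ is in $[L-3,L-1]$. Their difference is
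\begin{equation}\label{eq:five}
k+h(v')-h(v)\in[L-5,L-1].
\end{equation}
Put $\Delta=\lambda(v)-\lambda(v')=k-\rho\in f+\ints$.

\emph{Step 2: marked nodes.} Let $n_\zeta$ be the number of representatives in zone $\zeta$. For every dyadic interval $I\subseteq[2,L-4]$ with $\min_{\zeta\in I}n_\zeta\le|I|$, \emph{select} a zone attaining the minimum. Its squared size is at most $\sum_{\zeta\in I}n_\zeta$. A \emph{gap} is a maximal interval of unselected zones. A gap of length $\ell>5$ contains a dyadic interval $I\subseteq[2,L-4]$ with $|I|\ge(\ell-5)/4$, and all zones in $I$ are larger than $|I|$. Therefore
\begin{equation}\label{eq:squares}
\sum_{\zeta\text{ selected}}n_\zeta^2+\sum_{\text{gaps}}\ell^2=O(N\log N).
\end{equation}

On the path from $v$ to $v'$, \emph{mark} the tail of each arc that raises the height or leaves a selected zone. If no node is marked, then $k$ has five possible values by~\eqref{eq:five}. For fixed $k$, the length minus $1$ is the constant $\phi(\Delta)-1\ge0$ plus the excess. The excess is a multiple of the total increase or of the total decrease of $\lambda$, so it is a nonnegative combination of the $x_a$. These tours need only $O(N)$ generators.

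For the other tours, let $u_1,\dots,u_s$ be the marked nodes, and put $u_{s+1}=u_1+(\sigma k,N)$. The height is constant after $u_i$ up to $u_{i+1}$, and this subpath stays within one \emph{stretch}: an interval between consecutive selected zones, including them, where $0$ and $L-1$ also serve as ends. For a stretch, let $R$ contain its nodes of heights $-1$ and $0$. Let $B$ contain those that lie in a selected zone or have their representative on the rail. For $i<s$, a translate of the subpath lies in such a set $R$ and has its ends in $B$. For $i=s$ we use the union of the last such set with a translate of the first, and by~\eqref{eq:five} five translates suffice.

By Lemma~\ref{lem:planar} and~\eqref{eq:squares}, the total excess of these subpaths has rank at most $\Gamma N$. With $\xi_i=\lambda(u_i)$, it remains to treat
\begin{equation}\label{eq:rest}
\sum_{i=1}^s\phi(\xi_i-\xi_{i+1})-1.
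\end{equation}

\emph{Step 3: clipped values.} Let $h_i$ be the height of $u_i$ for $i\le s$. Consider the binary tree of dyadic intervals intersected with $I_0=[0,L-1]$, and keep the intervals that contain a marked node. If $u_i$ and $u_j$ are the first and last marked nodes in $I=[a,b]$, put
\[\inn(I)=\max\{\xi_i,\ G(a)+h_i-5\},\qquad\out(I)=\min\{\xi_j,\ G(b)+h_j+5\}.\]
A zone has at most one marked node, so for a leaf both values equal $\xi_i$. By~\eqref{eq:G}, for a fixed profile and a fixed $I$, each of $\inn(I)-h_i$ and $\out(I)-h_j$ varies by at most $6$.

Traverse the tree depth first, and record $\inn(I)$ on entering and $\out(I)$ on leaving $I$. Then continue into the next period, where all values are reduced by $\Delta$. Between $\xi_i$ and $\xi_{i+1}$ this inserts values
\[\min\{\xi_i,U_1\},\dots,\min\{\xi_i,U_p\},\ \max\{\xi_{i+1},V_1\},\dots,\max\{\xi_{i+1},V_{p'}\},\]
where the $U$'s and the $V$'s are nonincreasing. We claim that $U_p\ge V_1$, $U_p\ge\xi_{i+1}$ and $V_1\le\xi_i$. For $i<s$ this follows from~\eqref{eq:G} and $h_{i+1}-h_i\in\{0,1\}$. For $i=s$, put $Y=\lambda(v')$. Since $h(v)=h_1$ and $h(v')-h_s\in\{0,1\}$, the inequalities~\eqref{eq:G} give
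\[U_p\ge Y+2,\qquad\xi_{s+1}\le Y+1,\qquad V_1\le Y-2\le\xi_s.\]
This proves the claim. The inserted values therefore lead monotonically from $\xi_i$ to $\xi_{i+1}$, and they do not change~\eqref{eq:rest}.

\emph{Step 4: telescoping.} Let $d$ be the depth of the tree, define $\eta$ by $(1+\eta)^{4d+1}=2$, and put
\[\theta(I)=(1+\eta)^{4\operatorname{depth}(I)},\qquad\Phi(I)=\phi_{\theta(I)}\bigl(\inn(I)-\out(I)\bigr).\]
For an interval $I$ with kept children $I',I''$, its \emph{links} are the differences $\inn(I)-\inn(I')$, $\out(I')-\inn(I'')$ and $\out(I'')-\out(I)$. With one kept child there are two analogous links. Since $\Phi$ vanishes on leaves,~\eqref{eq:rest} is the sum of
\begin{equation}\label{eq:root}
\phi\bigl(\out(I_0)-\inn(I_0)+\Delta\bigr)+\Phi(I_0)-1
\end{equation}
and, over all kept non-leaves $I$, of
\begin{equation}\label{eq:node}
\sum_{\text{links }x}\phi(x)+\sum_{\text{children }I'}\Phi(I')-\Phi(I).
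\end{equation}

Let $E_I$ consist of the representatives in the first and last selected zones of $I$, together with the rail nodes of $I$ that are not between these zones. If $I$ has no selected zone, take all its rail nodes. This set is a union of $O(1)$ chains, and it contains the representatives of the first and last marked nodes in $I$. By~\eqref{eq:squares}, $\sum_I|E_I|^2=O(N\log^2N)$.

The function~\eqref{eq:root} is nonnegative, because $\phi_1$ is subadditive and $\phi_1(\Delta)=1$. It depends only on two members of $E_{I_0}$, on $h_s-h_1$ modulo $30$, and on $k+h_s-h_1$, which has at most six values by~\eqref{eq:five}. So its rank is $O(|E_{I_0}|^2)$.

For~\eqref{eq:node}, let $W$ be the total size of the sets $E$ for $I$ and its children. A link depends only on two representatives and a height difference in $\{0,1\}$. At a cost of $O(W^2)$ generators we may therefore replace $\phi$ on the links by $\phi_{\theta(I')}$. Now remove the at most four values between $\inn(I)$ and $\out(I)$ one at a time, from the left, dividing the parameter $\theta$ by $1+\eta$ each time and ending with $\theta(I)$. Once the three chains and the three heights modulo $30$ are fixed, each removal is a function from Lemma~\ref{lem:real}(ii). Hence~\eqref{eq:node} has rank at most $\Gamma W^2$, and summing over $I$ gives $\Gamma N$.
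\end{proof}

\section{Open problems}\label{sec:open}
Our lower bound has not been optimized, and the upper bound is asymptotic rather than practical.
\begin{problem}
Determine the growth exponent of $F(n,n)$, and the correct power of $w$ in $F(n,w)$.
\end{problem}
The instances in Section~\ref{sec:lower} use time-dependent bounds, both for the different shifts and to keep the connectors small.
\begin{problem}
Do all instances with constant bounds $(\alpha,\beta,\gamma,\delta)$ have extended formulations of size $n^{1+o(1)}$?
\end{problem}

\end{document}
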